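# The Exact Order of Boolean Transformations of Multi-label Submodular Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard route to exact inference in a multi-label CRF is to encode the labels by boolean variables and to replace each clique by smaller boolean cliques, each of them submodular. We determine how small these cliques can be. We consider transformations that reproduce the energy of every labelling. They may use any number of auxiliary variables, and any encoding that can also carry arbitrary unary terms.

For submodular potentials of order $k\ge2$ with $l\ge2$ labels, the boolean order needed in the worst case is exactly $2$ when $k\le3$ and exactly $k(l-1)$ when $k\ge4$. The second value is what one obtains by making no reduction at all. In particular, no fixed order of submodular boolean cliques suffices for fourth order multi-label potentials. For $k\ge4$, the worst-case order also cannot be brought below $k$ by giving the new variables more labels. The lower bounds are unconditional and come from explicit potentials. For $k=3$ we give a graph whose size is linear in the table of the potential.

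## 1. Introduction

Graph cuts minimize second order submodular functions of boolean variables, a class denoted $\mathcal F_s^2$ [8, 13]. Labelling problems in vision usually have more than two labels, and their priors often involve more than two variables. Much of the reach of graph cuts therefore comes from transformations that rewrite a given clique in simpler terms.

Two such results are classical. Every third order boolean submodular function can be transformed to $\mathcal F_s^2$ [3, 13]. So can every second order multi-label submodular function [5, 9, 17]. Ramalingam, Kohli, Alahari and Torr [15] asked what happens when many labels and higher orders occur together, and which encoding of the labels covers the most functions. They gave constructions under additional sign constraints on the higher differences of the potential, including at order three. They also gave a complexity-theoretic obstruction at order four. Živný, Cohen and Jeavons [20] then found a fourth order boolean submodular function with no graph representation. Iwamasa [10] introduced a framework for general encodings and characterized what they add for functions of boolean variables.

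These negative results concern transformations to order two. Flow algorithms can also minimize sums of larger submodular boolean cliques, at a cost that grows with the clique size [2, 11]. Arora and Maheshwari [1] use this for multi-label problems by turning a clique of order $k$ with $l$ labels into a boolean clique of order $kl$. It is natural to hope that auxiliary variables could remove the dependence on $l$, as the encoding does for $k=2$. Auxiliary variables are known to collapse the order for some classes of cost functions, though not for others [6].

**The order of a transformation:** Let $\mathcal M_s^k(l)$ be the class of real-valued submodular potentials on $k$ variables with $l$ ordered labels. We ask for the least $d$ such that all of them can be transformed to sums of submodular boolean cliques of order at most $d$. The transformation must reproduce every value of the potential, and its encoding must support all unary terms (§3). The answer is

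$$
d=\begin{cases}2,&k=2,3,\\ k(l-1),&k\ge4.\end{cases}
$$

For this notion of transformation, our contributions are the following.

- For every $k\ge4$ and $l\ge2$, we construct a potential that requires a boolean clique of order $k(l-1)$. This is our main result. The case $k=4$, $l=2$ recovers the counterexample of [20]. To our knowledge, no earlier bound on this order grows with $k$ or $l$.
- The same potential requires a clique of order $k$ even if the new variables have arbitrarily many labels.
- At order three the additional constraints of [15] are unnecessary. Every potential in $\mathcal M_s^3(l)$ is represented by a graph with $O(l^3)$ arcs, which is optimal up to a constant factor.

**Overview of the paper:** §2 fixes notation, and §3 defines transformations and states the main theorems. §4 shows that arbitrary encodings can be replaced by monotone ones. §5 treats orders up to three, and §6 proves the lower bound. Consequences are drawn in §7, and §8 discusses what remains open.

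## 2. Notation and Preliminaries

Every variable ranges over a finite ordered set of labels. A variable $z$ with labels $\{0,\dots,r\}$ has $r$ *bits*, namely the indicators $[z\ge1],\dots,[z\ge r]$. We identify an assignment with the set of bits it turns on. Componentwise minimum $\wedge$ and maximum $\vee$ then become intersection and union, and $|\cdot|$ counts the bits that are on.

The original variables $y_1,\dots,y_k$ take values in $\mathcal L=\{0,\dots,n\}$, where $n=l-1\ge1$. Their bits are $x_{i,a}=[y_i\ge a]$. We write $\mathbb B=\{0,1\}$, $e_i$ for a unit vector, and $\mathbf 1$ for an all-ones vector.

### 2.1. Graph cuts

A quadratic polynomial in boolean variables belongs to $\mathcal F_s^2$ when its quadratic coefficients are non-positive. Up to a constant, it is then the cut function of a graph with one arc for each quadratic monomial and at most one terminal arc for each variable [8, 13]. A constraint $x\le x'$ is imposed by one arc of infinite capacity.

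### 2.2. Submodular functions

A function $\varphi$ from a finite lattice to $\mathbb R\cup\{\infty\}$ is *submodular* if

$$
\varphi(X)+\varphi(Y)\ge\varphi(X\wedge Y)+\varphi(X\vee Y)
$$

for all $X,Y$. When these values are finite, the *defect* of the pair is

$$
I_\varphi(X,Y)=\varphi(X)+\varphi(Y)-\varphi(X\wedge Y)-\varphi(X\vee Y).
$$

The pair is *tight* if its defect is zero. Comparable pairs are always tight.

We use two standard facts [18]. First, submodularity is preserved by sums, by minimizing over some of the variables, and by composition with a map that preserves $\wedge$ and $\vee$. Second, a real function on the lattice of down-sets of a finite poset is submodular as soon as every *square* has non-negative defect. A square in directions $u,v$ is a pair $X\cup\{u\}$, $X\cup\{v\}$ of down-sets, with $u\ne v$ outside $X$.

## 3. Problem Statement

An *encoding* gives each $y_i$ its own block of new variables, with set of assignments $X_i$, and two maps

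$$
\sigma_i:\mathcal L\to X_i,\qquad \rho_i:X_i\to\mathcal L,\qquad \rho_i(\sigma_i(a))=a .
$$

We call $\sigma_i(a)$ the codeword of $a$, and $\rho_i$ the decoder. Let $\xi$ be an assignment of all blocks, and $w$ an assignment of finitely many auxiliary variables. A function $g(\xi,w)$ *represents* $f:\mathcal L^k\to\mathbb R$ if

$$
\min_w g(\sigma(y),w)=f(y)\quad\text{for all }y, \tag{1}
$$

$$
g(\xi,w)\ge f(\rho(\xi))\quad\text{for all }\xi,w. \tag{2}
$$

Under a common encoding, representations of different cliques can be added, and a minimizer of the sum decodes to a MAP labelling. This definition follows Iwamasa [10]. It includes the constructions of [15], where unused assignments of a block receive infinite cost.

The encoding is *admissible* if every unary function of each $y_i$ is represented by some submodular function, of any order, of its block and auxiliary variables. This says that the encoding can be used whatever the data terms are.

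A *transformation* of $f$ consists of an admissible encoding, which may depend on $f$, and a representation

$$
g=\sum_t\Phi_t
$$

in which each term $\Phi_t$ is submodular with values in $\mathbb R\cup\{\infty\}$. Its *order* is the largest number of variables in a term.

Two features of this definition are needed for the question to be meaningful. If only the minimum of $f$ had to be preserved, one could minimize $f$ first and then write down a unary function. If the individual terms did not have to be submodular, as the algorithms of [1, 2, 11] require, one could simply expand $f$ into monomials in its bits.

Let $D(k,l,l')$ be the least $d$ such that every $f\in\mathcal M_s^k(l)$ has a transformation of order at most $d$ whose variables have at most $l'$ labels.

**Theorem 1.** *Let $l,l'\ge2$. For $k\in\{2,3\}$ we have $D(k,l,l')=2$. For $k\ge4$,*

$$
\max\left\{k,\ \left\lceil\frac{k(l-1)}{l'-1}\right\rceil\right\}\ \le\ D(k,l,l')\ \le\ k\left\lceil\frac{l-1}{l'-1}\right\rceil . \tag{3}
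$$

*In particular, for $k\ge4$ we have $D(k,l,2)=k(l-1)$, and $D(k,l,l')=k$ whenever $l'\ge l$.*

The lower bound in (3) follows from a statement about a single potential.

**Theorem 2.** *For every $k\ge4$ and $l\ge2$ there is an integer-valued $f\in\mathcal M_s^k(l)$ with the following property. Every transformation of $f$ has a term that involves at least $k$ variables, and whose variables have at least $k(l-1)$ bits in total.*

The proof has three steps.

1. We replace the encoding by a monotone one, without changing the size of any term (§4).
2. We find a function on a unit cube for which auxiliary variables are of no use, so that some term must carry a multiple of the whole function (§6.1 and §6.3).
3. We overlap copies of this cube along the diagonal of $\mathcal L^k$ (§6.2). A term that carries one copy must then carry the next (§6.4).

## 4. Encodings of Multi-label Variables

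Call an encoding *monotone* if $\sigma_i(0)\le\dots\le\sigma_i(n)$ for every $i$. Then $\sigma$ preserves $\wedge$ and $\vee$. The basic example is the battleship encoding [9, 15, 17], whose block is $x_{i,1}\ge\dots\ge x_{i,n}$.

More generally, $y_i$ can be split into $\lceil n/(l'-1)\rceil$ variables, each of which counts the ones among at most $l'-1$ consecutive bits. This encoding is monotone. Any submodular function of $y$, transferred to the codewords and set to $\infty$ elsewhere, is submodular and satisfies (1) and (2). This applies both to unary functions and to $f$, and proves the upper bound in (3).

For the lower bound we must consider all encodings. Call $f$ *oriented* if, for all $i\ne j$, all labels $a<a'$ of $y_i$ and all labels $b<b'$ of $y_j$, some labelling of the other variables gives

$$
f(a,b,\cdot)+f(a',b',\cdot)<f(a,b',\cdot)+f(a',b,\cdot). \tag{4}
$$

The right side minus the left side is a sum of defects of squares. A submodular $f$ is therefore oriented if, for any two bits of different variables, some square in these directions has positive defect.

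**Lemma 1.** *Let $k\ge2$, and let a submodular $g$ represent an oriented $f$ under an admissible encoding. After possibly reversing the label order of every variable of $g$, the same $g$ represents $f$ under a monotone encoding.*

**Proof.** Put $G(\xi)=\min_w g(\xi,w)$. Fix $i$. For a unary function $u$ of $y_i$, let $h_u$ be a submodular representation with its auxiliary variables minimized out. For $a<a'$, put $\zeta=\sigma_i(a)$ and $\zeta'=\sigma_i(a')$. Then

$$
u(\rho_i(\zeta\wedge\zeta'))+u(\rho_i(\zeta\vee\zeta'))
\le h_u(\zeta\wedge\zeta')+h_u(\zeta\vee\zeta')
\le u(a)+u(a'). \tag{5}
$$

The inequality between the outer expressions also holds for $-u$, so equality holds throughout. Since $u$ is arbitrary, the meet and join decode to $a$ and $a'$ in some order. Call $(i,a,a')$ *upright* if the meet decodes to $a$, and *inverted* otherwise.

Suppose that $(i,a,a')$ is upright and $(j,b,b')$ is inverted, with $i\ne j$. Apply submodularity of $G$ to the codewords of $(a,b,\cdot)$ and $(a',b',\cdot)$. By (1) and (2),

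$$
f(a,b,\cdot)+f(a',b',\cdot)\ge f(a,b',\cdot)+f(a',b,\cdot)
$$

for every labelling of the other variables. This contradicts (4). Hence all triples are upright or all are inverted. Reversing all label orders in the new variables preserves submodularity and exchanges the two cases. We may therefore assume that all are upright.

Now replace the codeword $\sigma_i(a')$ by $\zeta\vee\zeta'$, which decodes to $a'$. Equality in (5) shows that each $h_u$ still represents $u$. The same two inequalities, with $G$ and $f$ in place of $h_u$ and $u$ and the other labels fixed, show that $g$ still represents $f$. The preceding paragraph thus applies to the new encoding. The triples of the other variables have not changed, so all triples remain upright.

For each $i$, make this replacement for $(a,a')=(0,1),(1,2),\dots,(n-1,n)$ in turn. The resulting encoding is monotone. ∎

## 5. Cliques of Order at Most Three

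In this section we use the battleship encoding. A potential of order at most three has an expansion [15, 19]

$$
f=\ell(x)+\sum_F c_Fx_F+\sum_T c_Tx_T . \tag{6}
$$

Here $\ell$ is affine, $F$ ranges over pairs of bits from different variables, and $T$ ranges over triples with one bit from each of three variables. The symbols $x_F$ and $x_T$ denote the products of these bits.

**The class $\mathcal M_s^2$:** There are no triples, and $-c_F$ is the defect of a square. So (6) is already in $\mathcal F_s^2$, as shown in [17].

**The class $\mathcal M_s^3$:** The polynomial (6) need only be submodular on codewords. It may fail to be submodular on the full boolean cube, so the reductions of [3, 13] do not apply directly. As in those reductions, we use one auxiliary variable $w_T$ for each cubic monomial. We also connect these variables to each other.

Fix a pair $F$, and let $y_h$ be the variable that contributes no bit to it. For $1\le r\le n$, let $F_r$ be the triple obtained by adding $x_{h,r}$ to $F$. For $0\le r\le n$, the square in directions $F$ at $y_h=r$ has defect

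$$
\mu_F(r)=-c_F-\sum_{s=1}^{r}c_{F_s}\ \ge\ 0 .
$$

Let $\eta_F(x)$ be $1$ minus the sum of the two bits in $F$, and define

$$
G(x,w)=-\sum_Tc_Tw_T+\sum_F\left[\sum_{r=1}^{n-1}\mu_F(r)\,w_{F_{r+1}}(1-w_{F_r})
+\big(\mu_F(0)w_{F_1}+\mu_F(n)w_{F_n}\big)\eta_F(x)\right]. \tag{7}
$$

All quadratic coefficients are non-positive. The auxiliary variables form an $n\times n\times n$ grid, and only its boundary is attached to the label bits.

**Theorem 3.** *For $f\in\mathcal M_s^3(l)$ and every labelling $y$ with bits $x$,*

$$
f(y)=\ell(x)+\tfrac12\min_wG(x,w).
$$

**Proof.** Let $w_T^*=\sum_{F\subset T}x_F-2x_T$ be the majority of the three bits in $T$. We evaluate $G$ at $w^*$ and then prove that $w^*$ is optimal.

The sequence $w^*_{F_r}$ is non-increasing in $r$, so the inner sums in (7) vanish at $w^*$. Also $w^*_{F_r}\eta_F=-x_F$ and $\sum_rc_{F_r}=\mu_F(0)-\mu_F(n)$. Hence

$$
G(x,w^*)=2\sum_Tc_Tx_T-2\sum_F\mu_F(0)x_F=2\big(f(y)-\ell(x)\big).
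$$

Now take any $w$ and put $\delta_T=w_T-w_T^*$. Each triple $T$ contains either one or three pairs whose two bits have equal values. Divide the amount $-c_T\delta_T$ equally among these pairs.

For a fixed $F$, let $\pi_r\in\{0,\frac13,1\}$ be the share it receives from $F_r$. Drop $F$ from the subscripts. Since $-c_{F_r}=\mu(r)-\mu(r-1)$, summation by parts shows that the contribution of $F$ to $G(x,w)-G(x,w^*)$ is

$$
\mu(0)(\eta-\pi_1)\delta_1+\mu(n)(\eta+\pi_n)\delta_n+\sum_{r=1}^{n-1}\mu(r)B_r, \tag{8}
$$

where $B_r=\pi_r\delta_r-\pi_{r+1}\delta_{r+1}+w_{r+1}(1-w_r)$. There are three cases.

- If $\eta=0$, the bits of $F$ differ and every $\pi_r$ is zero. So (8) is non-negative.
- If $\eta=1$, both bits are zero and $\delta_r=w_r\ge0$. The first two terms of (8) are non-negative. The share $\pi_r$ is $1$ when $x_{h,r}=1$ and $\frac13$ otherwise, so it is non-increasing in $r$. For $(w_r,w_{r+1})=(0,0),(1,0),(0,1),(1,1)$, the values of $B_r$ are $0$, $\pi_r$, $1-\pi_{r+1}$ and $\pi_r-\pi_{r+1}$. All are non-negative.
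- If $\eta=-1$, both bits are one and $\delta_r=w_r-1\le0$. The first two terms are again non-negative. Now $\pi_r$ is $\frac13$ when $x_{h,r}=1$ and $1$ otherwise, so it is non-decreasing. The four values of $B_r$ are $\pi_{r+1}-\pi_r$, $\pi_{r+1}$, $1-\pi_r$ and $0$. All are non-negative.

Summing over $F$ gives $G(x,w)\ge G(x,w^*)$. ∎

Adding the constraints $x_{i,a+1}\le x_{i,a}$ gives a transformation of order two. A transformation of order one can only represent a sum of unary functions. This proves Theorem 1 for $k\in\{2,3\}$.

**Size of the graph:** The graph has $n^3$ auxiliary nodes and at most $4n^3+O(n^2)$ arcs. Under any encoding, a potential represented with $e$ arcs is a linear combination of a constant and $e$ functions $\mathcal L^3\to\mathbb B$, which record whether each arc is cut. If $e+1<l^3$, the potential lies in one of finitely many proper subspaces. The cone $\mathcal M_s^3(l)$ has an interior point, namely $-\sum_{i<j}y_iy_j$. Almost all of its members therefore need at least $l^3-1$ arcs.

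## 6. Cliques of Order Four or More

### 6.1. A function on one cube

Let $p,q\ge2$. For $a\in\mathbb B^p$ and $c\in\mathbb B^q$, define

$$
\theta(a,c)=\begin{cases}\min(|a|,1),&c=0,\\ |a|\,(1-|c|),&c\ne0.\end{cases} \tag{9}
$$

For $p=q=2$ this is, up to an affine function, the counterexample of [20].

The function is concave in $|a|$ for fixed $c$. Turning on a bit of $c$ changes it by $-\min(|a|,1)$ if $c=0$, and by $-|a|$ otherwise. This change is non-increasing in both $a$ and $c$. Hence $\theta$ is submodular.

Substitution in (9) shows that the following pairs are tight:

- **(P1)** $(a,c)$ and $(a',c)$, when $c\ne0$;
- **(P2)** $(a,c)$ and $(a,c')$, when $|a|\le1$;
- **(P3)** $(a,0)$ and $(e_i,e_j)$, when $a_i=1$.

For $i\ne i'$ and $j\ne j'$ we also have

$$
\begin{aligned}
I_\theta\big((e_i,0),(e_{i'},0)\big)&=1,\\
I_\theta\big((e_i,0),(0,e_j)\big)&=1,\\
I_\theta\big((\mathbf 1,e_j),(\mathbf 1,e_{j'})\big)&=p-1 .
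\end{aligned} \tag{10}
$$

Thus any two coordinates are the directions of a square with positive defect.

**Lemma 2.** *If all pairs (P1)–(P3) are tight for $\psi:\mathbb B^p\times\mathbb B^q\to\mathbb R$, then $\psi$ is a multiple of $\theta$ plus an affine function.*

**Proof.** Subtract an affine function so that $\psi$ vanishes at $(0,0)$, at every $(0,e_j)$ and at every $(e_i,e_1)$. By (P1), $\psi(a,e_1)=0$ for all $a$. By (P3) with $j=1$, we get $\psi(a,0)=\psi(e_i,0)$ whenever $a_i=1$. So $\psi(a,0)$ has a single value $\lambda$ for all $a\ne0$.

Take $a=e_i+e_{i'}$ with $i\ne i'$. Then (P3) gives $\psi(a,e_j)=\psi(e_i,e_j)$, while (P1) gives $\psi(a,e_j)=\psi(e_i,e_j)+\psi(e_{i'},e_j)$. So $\psi(e_{i'},e_j)=0$ for all $i'$ and $j$.

Now (P2) yields $\psi(0,c)=0$ and $\psi(e_i,c)=\lambda(1-|c|)$. Finally, (P1) yields $\psi(a,c)=\lambda|a|(1-|c|)$ for $c\ne0$. ∎

### 6.2. The hard potential

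Let $k\ge4$. Arrange the $kn$ bits of $y$ in groups

$$
R_{2j-1}=\{x_{1,j},x_{2,j}\},\qquad R_{2j}=\{x_{3,j},\dots,x_{k,j}\},\qquad 1\le j\le n .
$$

Every group has size $p_m=|R_m|\ge2$. This is where $k\ge4$ is used.

Write $u\prec v$ if $u\in R_m$ and $v\in R_{m'}$ with $m'\ge m+2$. This partial order includes the order of the bits within each variable. Its down-sets therefore form a sublattice $\Lambda\subseteq\mathcal L^k$, which contains the largest labelling.

For $1\le m\le2n-1$, the *cell* $Q_m\subseteq\Lambda$ consists of the labellings in which all groups before $R_m$ are on and all groups after $R_{m+1}$ are off. It is a boolean cube. We write its points as $(a,c)$, where $a$ lists the bits of $R_m$ and $c$ those of $R_{m+1}$. Two features will matter:

- The face $a=\mathbf 1$ of $Q_m$ is the face $c=0$ of $Q_{m+1}$.
- The odd cells are the diagonal cubes $Q_{2j-1}=\{j-1,j\}^k$.

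Let $s_m$ be the number of bits of $R_m$ that are on, and let $\tau_m=\min(s_m,1)$. Put $\kappa_1=1$ and $\kappa_{m+1}=(p_m-1)\kappa_m$. On $\Lambda$, define

$$
f_0=\tau_1+\sum_{m=1}^{2n-1}\kappa_m\big[(s_m-\tau_m)\tau_{m+1}-s_ms_{m+1}\big]. \tag{11}
$$

Consider (11) on $Q_m$. The summands after the $m$th vanish. If $m>1$, the summand with index $m-1$ is $\kappa_m\tau_m$ plus an affine function, and everything before it is constant. If $m=1$, the leading $\tau_1$ plays the same role. Since $\theta=\tau_m+(s_m-\tau_m)\tau_{m+1}-s_ms_{m+1}$ on the cell, we obtain

$$
f_0|_{Q_m}=\kappa_m\theta+\text{affine},\qquad\text{with }(p,q)=(p_m,p_{m+1}). \tag{12}
$$

Every square of $\Lambda$ lies in a cell. Indeed, let $R_{m'}$ be the last group that meets the join of the square. The two directions of the square are maximal elements of that down-set, so they lie in $R_{m'}$ or the group before it. All earlier groups are on throughout the square. By (12), $f_0$ is therefore submodular on $\Lambda$.

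We extend $f_0$ to $\mathcal L^k$ by the usual closure construction. Let $\bar y$ be the least element of $\Lambda$ above $y$. Choose an integer $K$ for which $f_1=f_0+K|\cdot|$ is non-decreasing on $\Lambda$. Writing $x_u$ for the value of bit $u$ in $y$, define

$$
f(y)=f_1(\bar y)+\sum_{u\prec v}x_v(1-x_u). \tag{13}
$$

The first term is submodular because $f_1$ is submodular and non-decreasing, $\overline{y\vee y'}=\bar y\vee\bar y'$, and $\overline{y\wedge y'}\le\bar y\wedge\bar y'$. The second term is submodular and vanishes on $\Lambda$. So $f$ is an integer-valued member of $\mathcal M_s^k(l)$, and (12) holds for $f$ as well.

The potential is also oriented. Two bits of different variables are either comparable under $\prec$ or are directions of a common cell. A square with positive defect is supplied by the second term of (13) in the first case, and by (10) in the second.

### 6.3. Optimal assignments

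Fix a transformation $g=\sum_t\Phi_t$ of $f$. By Lemma 1 we may assume that the encoding is monotone. From here on we use only monotonicity, condition (1), and submodularity of the terms.

Let $O(y)$ be the non-empty set of assignments $\omega=(\sigma(y),w)$ with $g(\omega)=f(y)$. We view each $\omega$ as a set of bits. The next lemma is the standard uncrossing argument. Its consequence that optimal auxiliary variables can be chosen monotonically appears in [16, 18].

**Lemma 3.** *Let $y,y'$ be tight for $f$, and let $\omega\in O(y)$ and $\omega'\in O(y')$. Then $\omega\cap\omega'\in O(y\wedge y')$ and $\omega\cup\omega'\in O(y\vee y')$. Moreover, the pair $\omega,\omega'$ is tight for every $\Phi_t$.*

**Proof.** Since $\sigma$ preserves meets and joins,

$$
f(y)+f(y')=g(\omega)+g(\omega')\ge g(\omega\cap\omega')+g(\omega\cup\omega')\ge f(y\wedge y')+f(y\vee y').
$$

The two ends are equal, so both inequalities are equalities. The defects of the terms are non-negative and sum to zero. ∎

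Taking $y=y'$ shows that $O(y)$ has a largest member $M(y)$. Taking $y\le y'$ shows that $M(y)\subseteq M(y')$. Together with Lemma 3, these facts give

$$
M(y)\cap M(y')=M(y\wedge y')\qquad\text{whenever }y,y'\text{ are tight for }f. \tag{14}
$$

Thus the labellings at which $M$ turns on a given bit behave like a modular cut of a matroid [7]. The pairs (P1)–(P3) leave such sets very little freedom.

Fix a cell $Q_m$. Its *atoms* are the $k$ points $(e_i,0)$ and $(0,e_j)$. In the coordinates of this cell, put $N=M(0,0)$ and

$$
H_m(y)=N\cup\bigcup_{\text{atoms }e\le y}M(e),\qquad y\in Q_m .
$$

**Lemma 4.** *The sets $M(e)\setminus N$, for the atoms $e$ of $Q_m$, are pairwise disjoint. Consequently $H_m$ preserves meets and joins. Moreover, $H_m(y)\in O(y)$ for all $y\in Q_m$.*

**Proof.** Write $A_i=M(e_i,0)$, $C_j=M(0,e_j)$ and $X_{ij}=M(e_i,e_j)$. For $i\ne i'$ and $j\ne j'$, equation (14) applied to (P1), (P2) and (P3) gives

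$$
X_{ij}\cap X_{i'j}=C_j,\qquad C_j\cap C_{j'}=N,\qquad M(a,0)\cap X_{ij}=A_i\ \text{ if }a_i=1. \tag{15}
$$

By monotonicity, $A_i\cap A_{i'}\subseteq X_{ij}\cap X_{i'j}=C_j$ for every $j$. Using $j=1$ and $j=2$ gives $A_i\cap A_{i'}=N$.

Next, given $i$ and $j$, choose $i'\ne i$. Then

$$
A_i\cap C_j\subseteq M(e_i+e_{i'},0)\cap X_{i'j}=A_{i'} .
$$

So $A_i\cap C_j\subseteq A_i\cap A_{i'}=N$. This proves disjointness.

We prove optimality by repeated use of Lemma 3. It holds at $(0,0)$ by definition.

*Points $(a,0)$ with $a\ne0$.* By (P1), the union of the $X_{i1}$ with $a_i=1$ lies in $O(a,e_1)$. Since $(a,0)\le(a,e_1)$, its intersection with $M(a,0)$ lies in $O(a,0)$. By (15), that intersection is $\bigcup_{a_i=1}A_i=H_m(a,0)$.

*Points $(e_i,e_j)$.* Choose $i'\ne i$ and put $a=e_i+e_{i'}$. By (P3), $M(a,0)\cup X_{i'j}$ lies in $O(a,e_j)$. Since $(e_i,e_j)\le(a,e_j)$, its intersection with $X_{ij}$ lies in $O(e_i,e_j)$. By (15), that intersection is $A_i\cup C_j=H_m(e_i,e_j)$.

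*The remaining points.* Let $c\ne0$. Taking unions along (P2) proves optimality at $(0,c)$ and at each $(e_i,c)$. Taking unions along (P1) then proves it at every $(a,c)$. ∎

On one cell, then, each bit of the transformation can be taken to be a constant or a copy of an original bit.

By Lemmas 3 and 4, all pairs (P1)–(P3) are tight for the real-valued function $\Phi_t\circ H_m$. Lemma 2 gives numbers $\lambda_{t,m}$ with

$$
\Phi_t\circ H_m=\lambda_{t,m}\theta+\text{affine},\qquad \sum_t\lambda_{t,m}=\kappa_m . \tag{16}
$$

The second equation follows from $g\circ H_m=f|_{Q_m}$ and (12).

### 6.4. Passing from one cell to the next

The maps $H_m$ and $H_{m+1}$ need not agree on their common face. Nevertheless, they give each term the same defect there.

**Lemma 5.** *For every term $t$ and $1\le m\le2n-2$, we have $\lambda_{t,m+1}=(p_m-1)\lambda_{t,m}$.*

**Proof.** Let $y,y'$ be the points $(\mathbf 1,e_1),(\mathbf 1,e_2)$ of $Q_m$. They are also the atoms $(e_1,0),(e_2,0)$ of $Q_{m+1}$. Put

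$$
\alpha=H_m(y),\quad\beta=H_m(y'),\quad\alpha'=H_{m+1}(y)=M(y),\quad\beta'=H_{m+1}(y')=M(y').
$$

Then $\alpha\subseteq\alpha'$ and $\beta\subseteq\beta'$. Write $I$ for the defect of $\Phi_t$. By (10) and (16),

$$
I(\alpha,\beta)=(p_m-1)\lambda_{t,m},\qquad I(\alpha',\beta')=\lambda_{t,m+1}.
$$

Lemma 4 gives $\alpha\cup\beta\in O(y\vee y')$ and $\alpha'\cap\beta'\in O(y\wedge y')$. Lemma 3, applied to comparable labellings, then gives

$$
\alpha'\cup\beta=\alpha'\cup(\alpha\cup\beta)\in O(y\vee y'),\qquad
\alpha'\cap\beta=(\alpha'\cap\beta')\cap\beta\in O(y\wedge y').
$$

Expanding the definition of the defect yields the identities

$$
\begin{aligned}
I(\alpha',\beta)-I(\alpha,\beta)&=I(\alpha',\alpha\cup\beta)-I(\alpha,\alpha'\cap\beta),\\
I(\alpha',\beta')-I(\alpha',\beta)&=I(\beta',\alpha'\cup\beta)-I(\beta,\alpha'\cap\beta').
\end{aligned}
$$

Each pair on the right consists of optimal assignments for two comparable labellings. All four defects vanish by Lemma 3. Hence $I(\alpha,\beta)=I(\alpha',\beta')$. ∎

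**Proof of Theorem 2.** By (16), some term $\Phi_t$ has $\lambda_{t,1}>0$. By Lemma 5, the same term has $\lambda_{t,m}>0$ for every $m$.

Fix a cell $Q_m$ and one of its atoms $e$. By (10) and (16), $\Phi_t\circ H_m$ depends on the coordinate corresponding to $e$. So some variable of $\Phi_t$ has a bit in $M(e)\setminus N$. Choose one such bit for each atom.

For distinct atoms $e,e'$, Lemma 4 shows that $M(e)$ turns on the bit chosen for $e$ but not the bit chosen for $e'$, while $M(e')$ does the reverse. Two bits of one variable cannot behave in this way. Therefore $\Phi_t$ involves at least $k$ variables.

Finally, consider the $n$ odd cells $\{j-1,j\}^k$. The $k$ bits chosen in the $j$th of them lie in

$$
M(j\mathbf 1)\setminus M((j-1)\mathbf 1).
$$

These sets are disjoint for different $j$, because $M$ is monotone. So the variables of $\Phi_t$ have at least $kn=k(l-1)$ bits. ∎

A term with $d$ variables of at most $l'$ labels has at most $d(l'-1)$ bits. This gives the lower bound in (3) and completes the proof of Theorem 1.

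## 7. Applications

**Third order CRFs:** Kolmogorov and Živný [14] classified the sets of rational-valued potentials that include all $\{0,1\}$-valued unary functions. Minimizing sums of potentials from such a set is NP-hard unless they are all submodular for one total order of the labels; see [12, Theorems 20 and 21]. Combining this with Theorem 3 gives the following.

**Corollary 1.** *Let $\Gamma$ be a finite set of rational-valued potentials of order at most three on $l$ labels. Consider energies built from $\Gamma$ and arbitrary unary terms. Either minimizing them is NP-hard, or each is minimized by one st-mincut in a graph with $O(l^3)$ arcs per clique and $O(l)$ arcs per variable.*

**Libraries of higher order terms:** One might try to repair the failure of graph cuts at order four by adding a few new kinds of term, such as the counterexample of [20]. Any finite collection has a bounded number of bits per term, so Theorem 2 rules this out.

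**Corollary 2.** *Let $\Gamma$ be any finite set of submodular potentials on ordered labels. For all sufficiently large $l$, some potential in $\mathcal M_s^4(l)$ has no transformation built from non-negative multiples of members of $\Gamma$ and arbitrary submodular terms of order at most three.*

**Perturbed potentials:** The proof of Theorem 2 uses exact equalities, which a learned potential would rarely satisfy. Its conclusion is stable under perturbation.

**Corollary 3.** *Fix $k\ge4$, $l,l'\ge2$, and an order $d$ below the lower bound in (3). No submodular potential sufficiently close to (13) has a transformation of order at most $d$ with at most $l'$ labels per variable. In particular, the potentials in $\mathcal M_s^k(l)$ that require boolean order $k(l-1)$ contain a non-empty open subset of $\mathbb R^{\mathcal L^k}$.*

**Proof.** Let $\mathcal R$ be the set of functions that satisfy (1), under some monotone encoding, for some sum of submodular terms with these bounds on order and labels. The argument of §6.3 and §6.4 shows that $f\notin\mathcal R$. Being oriented is an open condition. By Lemma 1, it therefore suffices to show that $\mathcal R$ is closed.

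We bound the number of variables as in [4, 16]. Choose one optimal assignment for each labelling. Identify two auxiliary variables if they have the same label set and agree in all the chosen assignments. Do the same within each block. This preserves (1) and submodularity, and does not increase the order. The number of remaining variables is bounded in terms of $k,l,l'$. Merge terms that have the same variables.

There are now finitely many choices for the variables, the codewords, the optimal assignments, and the sets on which the terms are finite. For each choice, submodularity and (1) are finitely many linear equations and weak inequalities in the finite values. Hence $\mathcal R$ is a finite union of projections of polyhedra, and is closed.

For the last claim, $f-\varepsilon\sum_{i<j}y_iy_j$ is an interior point of $\mathcal M_s^k(l)$ for every $\varepsilon>0$. ∎

## 8. Discussion

**Choice of encoding:** For transformations in the sense of §3, the battleship encoding attains the optimal worst-case boolean order for every $k,l\ge2$. Up to order three it yields an ordinary graph cut. From order four on, no admissible encoding and no choice of auxiliary variables improves on keeping all $k(l-1)$ bits in one clique.

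**Scope of the lower bound:** Theorem 2 concerns rewriting a potential as a sum of submodular terms. It does not say that such potentials are hard to minimize, and it does not restrict algorithms that solve a sequence of flow problems [2]. It is also a worst-case statement, and many structured higher order potentials have small graphs [15, 20].

**Open questions:** The two bounds in (3) agree when $l'-1$ divides $l-1$ and when $l'\ge l$. In the remaining cases they differ by a factor of less than two, and we have not determined the exact value. At order three, our number of arcs is optimal up to a constant factor. The optimal number of auxiliary nodes under the battleship encoding is only placed between $\Omega(l^{3/2})$ and $(l-1)^3$ by §5.
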